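\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ek}{\mathsf{e}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\proof}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Exact rates and non-degenerate limits of the least squares estimator for the Hermite Ornstein-Uhlenbeck process with periodic mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the least squares estimator of the drift of a Langevin equation with periodic mean, driven by a Hermite process of order $q\geq1$ and index $H\in(\frac12,1)$. Its known limit, at the rate $n^{1-H}$, is concentrated on a line or a point. We find a matrix normalization under which the estimator converges, in total variation and with all its moments, to an explicit law with a density. This gives the exact rate and the limit for every linear combination of the parameters. A phase transition occurs at $H=\frac34$ or at $H=\frac{q+4}{2q+4}$, depending on the order and on the periodic mean.
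\end{abstract}

{\bf 2020 AMS Classification Numbers:} 62M09, 60F05, 60G22, 60H07.

\section{Introduction}

Drift estimation under long memory is well understood for the fractional Ornstein-Uhlenbeck process with Hurst index $H>\frac12$. If this process is observed on $[0,n]$, the least squares estimator (LSE) of its drift is asymptotically normal for $H\leq\frac34$ and has a Rosenblatt limit for $H>\frac34$, see \cite{HN}, \cite{HNZ}. An unknown constant mean is added in \cite{XY}. Moment estimators for the model with constant mean and Hermite noise are studied in \cite{NT}.

Seasonal data lead to the equation
\begin{equation}\label{sde}
dX_t=(L(t)-\alpha X_t)\,dt+dZ_t,\qquad X_0=0,\qquad L=\sum_{i=1}^p\mu_i\varphi_i ,
\end{equation}
in which the periodic functions $\varphi_i$ are given, $\alpha>0$, and $\vartheta=(\mu_1,\dots,\mu_p,\alpha)^T$ is unknown. The LSE $\hat\vartheta_n$ was analyzed in \cite{DFK} for Brownian noise and in \cite{DFW}, \cite{BESV} for fractional Brownian noise. Our starting point is the work of Shevchenko and Tudor \cite{ST}, where $Z$ is a Rosenblatt process. Their main result, Theorem 2, says that $n^{1-H}(\hat\vartheta_n-\vartheta)$ converges in law to a deterministic vector multiplied by one Rosenblatt variable. An extension to Hermite noise is given in \cite{SYT}.

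Such a limit describes at most one of the $p+1$ directions of the error. For example, if the $\varphi_i$ are taken from the trigonometric basis, the limit of $n^{1-H}(\hat\alpha_n-\alpha)$ is zero. The possibility of faster rates for functions $\varphi_i$ with zero integral is raised in \cite{ST} and left open. For fractional Brownian noise in the non-ergodic case $\alpha<0$, the coefficients of such functions are estimated at the rate $\sqrt n$, see \cite{SW}. For a general periodic mean and $\alpha>0$ we know of no non-degenerate joint limit theorem, even with fractional Brownian noise.

We prove such a theorem (Theorem \ref{main}) for every order $q\geq1$, every $H\in(\frac12,1)$, all bounded orthonormal $\varphi_i$ and all values of the parameter. It provides invertible deterministic matrices $A_n$ such that $A_n(\hat\vartheta_n-\vartheta)$ converges, in total variation and with all moments, to an explicit law having a density on $\R^{p+1}$. At most one coordinate has the rate $n^{1-H}$. Exactly one coordinate undergoes a phase transition. All the others are asymptotically normal at the rate $\sqrt n$, whatever the value of $H$. For Rosenblatt noise the transition takes place at $H=\frac34$. Above it, the rate is $n^{2-2H}$ and the limit combines a Hermite variable of order four with the square of a Rosenblatt variable. For $q\geq3$ the transition can occur earlier, at $H=\frac{q+4}{2q+4}$, and then the limit above it is the product of a Hermite and a Rosenblatt variable.

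The proof rests on a second order expansion of the estimator, on operator norm bounds for the kernels of the multiple integrals in this expansion, and on a bound for the negative moments of its denominator. Our results concern the LSE and we make no optimality claim. Indeed, for Rosenblatt noise the drift can be identified from the fine structure of a continuously observed path \cite{CKM}.

The paper is organized in the following way. Section 2 presents the Hermite processes, and Section 3 treats linear and quadratic functionals of the solution to (\ref{sde}). In Section 4 we define the LSE and bound its moments. Section 5 contains the main theorem. Section 6 gives an application to an estimator without Skorohod integrals, and the Appendix collects the facts from Malliavin calculus that we use.

\section{Preliminaries: Hermite processes and the associated stochastic integrals}

Fix $q\geq1$ and $H\in(\frac12,1)$, and put $\beta=(2-2H)/q$, so that $q\beta<1$. Let $B$ be a Brownian motion with filtration $(\mathcal F_t)$ and multiple integrals $I_k$. We use the finite interval representation, which is based on the functions
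\[
\ek_t(x)=c_\beta\,(t/x)^{\frac{1-\beta}2}(t-x)^{-\frac{1+\beta}2}\,1_{\{0<x<t\}} .
\]
With the right choice of $c_\beta>0$ one has (see \cite[Section 5.1]{N})
\begin{equation}\label{gram}
\int_0^\infty \ek_s(x)\ek_t(x)\,dx=|t-s|^{-\beta}.
\end{equation}
All inner products of kernels below are computed from (\ref{gram}) and Fubini's theorem. For integers $k\geq1$ with $k\beta<1$ set
\[
w^{(k)}_t=\int_0^t \ek_s^{\otimes k}ds,\qquad W^{(k)}_t=I_k(w^{(k)}_t).
\]
The {\it Hermite process} of order $q$ and index $H$ is
\[
Z=d_H\,W^{(q)},\qquad d_H=\big(H(2H-1)/q!\big)^{1/2}.
\]
It is the fractional Brownian motion for $q=1$ and the Rosenblatt process for $q=2$. Likewise, $W^{(k)}$ is a multiple of a Hermite process of order $k$ and index $1-k\beta/2$. The unitary map $f\mapsto\sqrt n f(n\,\cdot)$ of $L^2(\R_+)$, applied in each variable, sends $w^{(k)}_n$ to $n^{1-k\beta/2}w_1^{(k)}$. Hence, for a set $\mathcal K$ of such integers $k$, the joint law of the vector
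\begin{equation}\label{Wn}
\mathbf W_n=\big(n^{k\beta/2-1}W^{(k)}_n\big)_{k\in\mathcal K}
\end{equation}
and of its Malliavin matrix does not depend on $n$.

As in \cite{T} and \cite{ST}, the Skorohod integral with respect to $Z$ is defined by
\[
\int_0^n u_t\,dZ_t=d_H\,\delta^q\Big(\int_0^n u_t\,\ek_t^{\otimes q}dt\Big),
\]
where $\delta^q$ is the iterated divergence. For bounded deterministic $f$ we write $J_n(f)=\int_0^nf\,dZ$. This variable lies in the $q$th chaos, and
\[
\E J_n(f)^2=H(2H-1)\,\mathcal I_{q\beta}(f),\qquad\text{where}\quad \mathcal I_a(f)=\int_0^n\!\!\int_0^nf(s)f(t)|t-s|^{-a}ds\,dt .
\]

Throughout, $n\geq2$ is an integer and $C$ is a constant that does not depend on $n$. For random variables, {\it the symbols $O$ and $o$ refer to all moments}: $\xi_n=O(x_n)$ means that $\limsup_n\|\xi_n\|_{L^k(\Omega)}/x_n<\infty$ for every $k\geq1$, and $\xi_n=o(x_n)$ means that these upper limits vanish. Such relations can be multiplied, by H\"older's inequality. In a fixed finite sum of chaoses it suffices to check them for $k=2$. We also put
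\[
s_n(a)=\sum_{i=1}^ni^{-a},\qquad
\rho_n=\begin{cases}\sqrt n,&H<3/4,\\ \sqrt{n\log n},&H=3/4,\\ n^{2H-1},&H>3/4.\end{cases}
\]
Then $\rho_n^2$ is of the order of $ns_n(2q\beta)$, and $\rho_n=o(n^H)$.

Let $\Pi$ be the orthogonal projection of $L^2([0,n])$ that replaces a function by its average on each interval $[i,i+1)$.

\begin{lemma}\label{energy}
For $0<a<1$ and $f\in L^2([0,n])$,
\[
\mathcal I_a(f)\leq Cn^{1-a}\|f\|^2,\qquad \mathcal I_a(f-\Pi f)\leq C\|f\|^2 .
\]
\end{lemma}
\proof The first bound is Schur's test. For the second, let $f_i$ be the restriction of $f-\Pi f$ to $[i,i+1)$. We have
\[
\Big|\iint f_i(s)f_j(t)|t-s|^{-a}ds\,dt\Big|\leq C(1+|i-j|)^{-1-a}\|f_i\|\,\|f_j\| .
\]
For $|i-j|\leq1$ this is again Schur's test. For $|i-j|\geq2$ we may subtract the constant $|i-j|^{-a}$ from the kernel, because $\int f_i=0$, and use the mean value theorem. It remains to sum over $i$ and $j$. \qed

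\section{The Hermite Ornstein-Uhlenbeck process with periodic mean}

Let $\mathcal P$ be the space of bounded measurable $1$-periodic functions. Write $\bar f=\int_0^1f(t)dt$ and $\mathcal P_0=\{f\in\mathcal P:\bar f=0\}$. We assume that $\varphi_1,\dots,\varphi_p\in\mathcal P$ are orthonormal in $L^2([0,1])$, and we put $\varphi=(\varphi_1,\dots,\varphi_p)^T$, $\mu=(\mu_1,\dots,\mu_p)^T$. The solution to (\ref{sde}) is
\begin{equation}\label{sol}
X_t=\tilde h(t)-\tilde h(0)e^{-\alpha t}+Y_t,\qquad
\tilde h(t)=\int_{-\infty}^te^{-\alpha(t-s)}L(s)ds,\qquad Y_t=\int_0^te^{-\alpha(t-s)}dZ_s .
\end{equation}
Here $\tilde h\in\mathcal P$, and $\sup_t\E Y_t^2<\infty$ by the formula for $\E J_n(f)^2$. The limits will be expressed through
\begin{equation}\label{const}
m=\bar\varphi,\quad \Lambda=\int_0^1\varphi\,\tilde h\,dt,\quad g=\tilde h-\Lambda^T\varphi,\quad
\eta=\int_0^1g^2dt+H\Gamma(2H)\alpha^{-2H},\quad\gamma=\frac1\eta .
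\end{equation}
The mean of $\tilde h$ is $\bar L/\alpha$, so $\bar g=m^T(\mu/\alpha-\Lambda)$. In particular $\bar g=0$ if $m=0$. Since $g$ is orthogonal to the $\varphi_i$, we also have $\bar g=0$ if their span contains the constants.

We begin with linear functionals.

\begin{prop}\label{lin}
For $f\in\mathcal P$,
\[
J_n(f)=\bar fZ_n+O(\sqrt n),\qquad \int_0^nf(t)Y_t\,dt=\frac{\bar f}{\alpha}Z_n+O(\sqrt n).
\]
\end{prop}
\proof The first relation follows from Lemma \ref{energy}, as $\Pi f=\bar f$. The function $f^\sharp(s)=\int_0^\infty f(s+x)e^{-\alpha x}dx$ belongs to $\mathcal P$ and has mean $\bar f/\alpha$. By Fubini's theorem $\int_0^nfY\,dt=J_n(f^\sharp)-f^\sharp(0)Y_n$, which gives the second relation. \qed

Quadratic functionals are governed by the kernels
\[
y_{n,j}=\int_0^n\!\!\int_0^n\kappa_j(t-s)\,\ek_s^{\otimes j}\otimes\ek_t^{\otimes j}\,ds\,dt,\qquad \kappa_j(x)=e^{-\alpha|x|}|x|^{-(q-j)\beta},\qquad 0\leq j\leq q .
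\]
Note that $\int_\R\kappa_j=2\Gamma(2H-1+j\beta)\alpha^{1-2H-j\beta}$.

\begin{lemma}\label{ker}
Let $1\leq j\leq q$. Then $\|y_{n,j}\|^2\leq Cns_n(2j\beta)$. If $2j\beta<1$, then
\[
\Big\|y_{n,j}-\Big(\int_\R\kappa_j\Big)w_n^{(2j)}\Big\|=o(n^{1-j\beta}).
\]
\end{lemma}
\proof By (\ref{gram}),
\begin{equation}\label{ynorm}
\|y_{n,j}\|^2\leq n\int_{-n}^n|z|^{-j\beta}\theta_j(z)dz,\qquad \theta_j=\kappa_j*\kappa_j*|\cdot|^{-j\beta}.
\end{equation}
The function $\kappa_j*|\cdot|^{-j\beta}$ is bounded, because $|x|^{-(q-j)\beta}|z-x|^{-j\beta}\leq|x|^{-q\beta}+|z-x|^{-q\beta}$ and $q\beta<1$. So $\theta_j$ is bounded. In each of the two convolutions with $\kappa_j(x)$, the region $|x|>|z|/2$ contributes an exponentially small amount. Dominated convergence on its complement gives $\theta_j(z)\sim(\int\kappa_j)^2|z|^{-j\beta}$ as $|z|\to\infty$. The first claim follows.

Now let $2j\beta<1$. Write $y_{n,j}=\int_\R\kappa_j(x)k_{n,x}dx$, with
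\[
k_{n,x}=\int_0^n1_{[0,n]}(s+x)\,\ek_s^{\otimes j}\otimes\ek_{s+x}^{\otimes j}\,ds .
\]
We have $k_{n,0}=w_n^{(2j)}$ and $\|k_{n,x}\|\leq\|k_{n,0}\|=n^{1-j\beta}\|w_1^{(2j)}\|$. Moreover,
\[
n^{2j\beta-2}\langle k_{n,x},k_{n,0}\rangle=\int_0^1\!\!\int_0^11_{[0,1]}(s+\tfrac xn)\,|s-s'|^{-j\beta}|s-s'+\tfrac xn|^{-j\beta}ds\,ds',
\]
and by Fatou's lemma the lower limit of this expression is at least $\|w_1^{(2j)}\|^2$. Thus $n^{j\beta-1}\|k_{n,x}-k_{n,0}\|$ is uniformly bounded and tends to zero for each $x$. We conclude by dominated convergence. \qed

Define
\[
F_n=\int_0^nY_t\,dZ_t,\qquad S_n=\int_0^nY_t^2dt-nH\Gamma(2H)\alpha^{-2H},
\]
and
\begin{equation}\label{K}
K=qH(2H-1)\Gamma(2H-1+\beta)\,\alpha^{-2H-\beta}.
\end{equation}
The Rosenblatt limit in law of $S_n$ for $q\geq2$ is due to Tran \cite{Tr}. We need an approximation on the original probability space, because $S_n$ will be multiplied by $Z_n$.

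\begin{prop}\label{quad}
\begin{itemize}
\item[(a)] The integral $F_n$ exists and $F_n=O(\rho_n)$. If $H>\frac34$, then $F_n=\alpha^{-1}d_H^2W_n^{(2q)}+o(\rho_n)$.
\item[(b)] If $q=1$, then $S_n=O(\rho_n)$. If $q\geq2$, then $S_n=KW_n^{(2)}+o(n^{1-\beta})$.
\end{itemize}
\end{prop}
\proof The argument of $\delta^q$ in the definition of $F_n$ is a multiple integral of order $q$. Its kernel is square integrable in all $2q$ variables by Lemma \ref{ker}. So $F_n$ exists and, after symmetrizing in $s$ and $t$,
\begin{equation}\label{F}
F_n=d_H^2I_{2q}\Big(\int_0^n\!\!\int_0^te^{-\alpha(t-s)}\ek_s^{\otimes q}\otimes\ek_t^{\otimes q}ds\,dt\Big)=\frac{d_H^2}2I_{2q}(y_{n,q}).
\end{equation}
Since $\int\kappa_q=2/\alpha$, and $2q\beta<1$ exactly when $H>\frac34$, part (a) follows from Lemma \ref{ker}.

Next, apply the product formula (\ref{prod}) to $Y_t^2$ and integrate in $t$, using
$2\alpha\int_{u\vee v}^ne^{-\alpha(2t-u-v)}dt=e^{-\alpha|u-v|}-e^{-\alpha(2n-u-v)}$. This gives
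\[
2\alpha\int_0^nY_t^2dt+Y_n^2=d_H^2\sum_{j=0}^q(q-j)!\binom qj^2I_{2j}(y_{n,j}).
\]
Here $Y_n^2=O(1)$. As $y_{n,0}=n\int\kappa_0+O(1)$, the term $j=0$ equals $2\alpha nH\Gamma(2H)\alpha^{-2H}+O(1)$. If $q=1$, the only other term is $2F_n$. If $q\geq2$, then $2\beta<1$. By Lemma \ref{ker}, the term $j=1$ is then $2\alpha KW_n^{(2)}+o(n^{1-\beta})$, and the terms $j\geq2$ are $o(n^{1-\beta})$. \qed

For $q=2$, part (b) reads $S_n=(K/d_H)Z_n+o(n^H)$. The constant $K/d_H$ is twice the constant $\alpha^{-H-1}B_H$ quoted in \cite[Section 6]{ST}.

\section{The least squares estimator}

\subsection{Definition and error equations}

Set
\[
\Lambda_n=\frac1n\int_0^n\varphi(t)X_t\,dt,\qquad \eta_n=\frac1n\int_0^nX_t^2dt-|\Lambda_n|^2=\frac1n\int_0^n\big(X_t-\Lambda_n^T\varphi(t)\big)^2dt,\qquad\gamma_n=\frac1{\eta_n}.
\]
The estimator of \cite{DFW} and \cite{ST} is $\hat\vartheta_n=(\hat\mu_n^T,\hat\alpha_n)^T=Q_n^{-1}P_n$, where
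\[
Q_n=\begin{pmatrix}n\,\mathrm{Id}_p&-n\Lambda_n\\-n\Lambda_n^T&\int_0^nX_t^2dt\end{pmatrix},\qquad
P_n=\begin{pmatrix}\int_0^n\varphi\,dX\\-\int_0^nX\,dX\end{pmatrix}.
\]
Here $\int u\,dX$ stands for $\int u(L-\alpha X)dt+\int u\,dZ$, with a Skorohod integral. We have $\det Q_n=n^{p+1}\eta_n$, which is almost surely positive by Proposition \ref{neg} below.

Write $\Delta_n=\hat\vartheta_n-\vartheta$ and $a_n=\hat\alpha_n-\alpha$. The vector $Q_n\Delta_n$ has the components $J_n(\varphi)$ and $-\int_0^nX\,dZ$. Solving this system gives
\begin{equation}\label{err}
n(\hat\mu_n-\mu)=J_n(\varphi)+n\Lambda_na_n,\qquad n\eta_na_n=-U_n,\qquad U_n:=\int_0^nX\,dZ-\Lambda_n^TJ_n(\varphi).
\end{equation}

\begin{remark}\label{sign}
By (\ref{err}), the off-diagonal block of $nQ_n^{-1}$ is $+\gamma_n\Lambda_n$, as in the proof of \cite[Proposition 3.2]{SW}. It is printed with a minus sign in formulas (22) and (28) of \cite{ST}. We read Theorem 2 of \cite{ST} with this sign corrected.
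\end{remark}

\subsection{Moment bounds and strong consistency}

We first expand the three random quantities in (\ref{err}).

\begin{prop}\label{three}
We have
\begin{align}
n(\Lambda_n-\Lambda)&=\alpha^{-1}mZ_n+O(\sqrt n),\label{eL}\\
n(\eta_n-\eta)&=2\alpha^{-1}\bar gZ_n+S_n+o(n^H),\label{eeta}\\
U_n&=J_n(g)+F_n-\frac{|m|^2Z_n^2}{\alpha n}+O(n^{H-\frac12}).\label{eU}
\end{align}
In particular, $\eta_n-\eta=O(n^{-\beta/2})$ and $U_n=\bar gZ_n+O(\rho_n)$.
\end{prop}
\proof Relation (\ref{eL}) follows from (\ref{sol}) and Proposition \ref{lin}. By Pythagoras' theorem,
\[
n\eta_n=\int_0^n\big(g(t)+Y_t-\tilde h(0)e^{-\alpha t}\big)^2dt-n|\Lambda_n-\Lambda|^2 .
\]
The terms containing $e^{-\alpha t}$ are $O(1)$, and $n|\Lambda_n-\Lambda|^2=O(n^{2H-1})$. Proposition \ref{lin}, applied to $\int_0^ngY\,dt$, now gives (\ref{eeta}). Finally,
\[
U_n=J_n(g)+F_n-\tilde h(0)\int_0^ne^{-\alpha t}dZ_t-(\Lambda_n-\Lambda)^TJ_n(\varphi).
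\]
The third term is $O(1)$. Inserting (\ref{eL}) and $J_n(\varphi)=mZ_n+O(\sqrt n)$ in the fourth yields (\ref{eU}). The last two claims follow from Propositions \ref{lin} and \ref{quad}, since $1-H\geq\beta/2$. \qed

To work with moments of the estimator we must control small values of its denominator.

\begin{prop}\label{neg}
For every $n\geq2$, $\eta_n>0$ almost surely. Moreover, $\gamma_n=\gamma+o(1)$.
\end{prop}
\proof For $j\geq0$ let $\xi_j=\int_{2j+1}^{2j+2}X_tdt-\int_{2j}^{2j+1}X_tdt$. This variable is $\mathcal F_{2j+2}$-measurable. It does not change if we subtract a periodic function from $X$, so
\begin{equation}\label{xi}
\xi_j^2\leq2n\eta_n\qquad\text{whenever }2j+2\leq n .
\end{equation}
Now $\xi_j$ is a constant plus a multiple integral of order $q$. Since $\ek_s(x)=0$ for $x>s$, the restriction of its kernel to $[2j+1,2j+2]^q$ coincides with that of
\[
\frac{d_H}\alpha\int_{2j+1}^{2j+2}\big(1-e^{-\alpha(2j+2-s)}\big)\ek_s^{\otimes q}ds .
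\]
As $\ek_s(x)\geq c_\beta(s-x)^{-(1+\beta)/2}$ for $0<x<s$, the norm of this restriction is bounded below by a positive constant independent of $j$. Conditionally on $\mathcal F_{2j+1}$, the variable $\xi_j$ is a sum of multiple integrals of orders at most $q$ with respect to the later increments of $B$, and this restriction is its kernel of order $q$. Hence $\E[\xi_j^2\,|\,\mathcal F_{2j+1}]\geq1/C$, and the Carbery-Wright inequality (\ref{CW}) gives
\[
\Prob(|\xi_j|\leq\varepsilon\,|\,\mathcal F_{2j+1})\leq C\varepsilon^{1/q}.
\]
By successive conditioning and (\ref{xi}), for every integer $M\geq1$,
\[
\Prob(n\eta_n\leq\varepsilon)\leq C_M\,\varepsilon^{M/(2q)},\qquad n\geq2M,\ \varepsilon>0 .
\]
The case $M=1$ shows that $\eta_n>0$. Given $k$, the choice $M>4qk$ shows that $\E(n\eta_n)^{-2k}$ is bounded for $n\geq2M$. For these $n$, by the Cauchy-Schwarz inequality,
\[
\E\gamma_n^k\leq(2/\eta)^k+Cn^k\,\Prob(\eta_n<\eta/2)^{1/2}.
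\]
The last probability decays faster than any power of $n$, because $\eta_n-\eta=O(n^{-\beta/2})$ in all moments. Thus $\gamma_n=O(1)$, and $\gamma_n-\gamma=\gamma\gamma_n(\eta-\eta_n)=o(1)$. \qed

The next theorem strengthens the consistency result \cite[Theorem 1]{ST} to a bound on all moments.

\begin{theorem}\label{cons}
We have $\Delta_n=O(n^{H-1})$, and $\hat\vartheta_n\to\vartheta$ almost surely. Furthermore,
\begin{equation}\label{an}
a_n=-\gamma\bar g\,\frac{Z_n}n+o(n^{H-1}),\qquad\text{and}\qquad a_n=O(\rho_n/n)\quad\text{if }\bar g=0 .
\end{equation}
\end{theorem}
\proof Since $a_n=-\gamma_nU_n/n$, Propositions \ref{three} and \ref{neg} give (\ref{an}). The first equation in (\ref{err}) then gives $\Delta_n=O(n^{H-1})$. Almost sure convergence follows from Markov's inequality with a high moment and the Borel-Cantelli lemma. \qed

\section{Joint limit distribution of the least squares estimator}

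We first study the terms that have Gaussian limits. For a symmetric $f\in L^2(\R_+^k)$ and $1\leq r\leq k-1$, let $\|f\|_{(r)}$ be the supremum of $|\langle f,u\otimes v\rangle|$ over unit vectors $u\in L^2(\R_+^r)$ and $v\in L^2(\R_+^{k-r})$. This is the norm of $f$ as an integral operator. Therefore, for any kernel $f'$ of order at least $r$,
\begin{equation}\label{op}
\|f\otimes_rf'\|\leq\|f\|_{(r)}\,\|f'\| .
\end{equation}
For $\psi\in\mathcal P_0$ with Fourier coefficients $\hat\psi(k)=\int_0^1\psi(t)e^{-2\pi ikt}dt$, put
\begin{equation}\label{sigma}
\sigma^2(\psi)=\Gamma(2H+1)\sin(\pi H)\sum_{k\neq0}|2\pi k|^{1-2H}|\hat\psi(k)|^2 .
\end{equation}
This is a positive definite quadratic form. Let $(G(\psi))_{\psi\in\mathcal P_0}$ be a centered Gaussian family, linear in $\psi$, with variances $\sigma^2(\psi)$.

It is known that oscillating weights can restore asymptotic normality for nonlinear functions of long memory Gaussian processes, see \cite{ILRS}. The limit in (a) below is computed in another form in \cite{SW}. We need the bounds (b) and (c) to obtain joint convergence.

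\begin{prop}\label{per}
Let $\psi\in\mathcal P_0$ and $f_n=\int_0^n\psi(t)\ek_t^{\otimes q}dt$. Then
\begin{itemize}
\item[(a)] $n^{-1}\E J_n(\psi)^2\to\sigma^2(\psi)$;
\item[(b)] $\|f_n\|_{(r)}\leq Cn^{(1-\beta)/2}$ for $1\leq r\leq q-1$;
\item[(c)] $\|f_n\otimes_qw_n^{(k)}\|\leq Cn^{1-(k-q)\beta/2}$ for $q\leq k<1/\beta$.
\end{itemize}
\end{prop}
\proof (a) By Lemma \ref{energy} and (\ref{sigma}), both sides are nonnegative quadratic forms bounded by $C\int_0^1\psi^2$. So we may assume that $\psi$ is a trigonometric polynomial. We have
\[
\E J_n(\psi)^2=2H(2H-1)\int_0^nx^{2H-2}\int_0^{n-x}\psi(s)\psi(s+x)\,ds\,dx .
\]
The inner integral is $(n-x)\sum_k|\hat\psi(k)|^2\cos(2\pi kx)$ plus a bounded term, whose total contribution is at most $Cn^{2H-1}$. For $\lambda\neq0$, the Ces\`aro means $\int_0^n(1-\frac xn)x^{2H-2}\cos(\lambda x)dx$ tend to the value $\Gamma(2H-1)\sin(\pi H)|\lambda|^{1-2H}$ of the improper integral. This proves (a).

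(b) For unit vectors $u,v$ put $\phi(t)=\langle\ek_t^{\otimes r},u\rangle$ and $\chi(t)=\langle\ek_t^{\otimes(q-r)},v\rangle$. For $f\in L^2([0,n])$,
\[
\Big|\int_0^nf\phi\,dt\Big|\leq\Big\|\int_0^nf(t)\ek_t^{\otimes r}dt\Big\|=\mathcal I_{r\beta}(f)^{1/2}.
\]
The same inequality for $|u|$ and $f\geq0$ shows that $\phi$ is defined almost everywhere. By duality and Lemma \ref{energy}, $\|\phi\|\leq Cn^{(1-\beta)/2}$ and $\|\phi-\Pi\phi\|\leq C$ in $L^2([0,n])$. The same bounds hold for $\chi$. Since $\Pi\psi=0$, the function $\psi\,\Pi\phi\,\Pi\chi$ has integral zero. Hence
\[
|\langle f_n,u\otimes v\rangle|=\Big|\int_0^n\psi\,\big[(\phi-\Pi\phi)\chi+(\Pi\phi)(\chi-\Pi\chi)\big]dt\Big|\leq Cn^{(1-\beta)/2}.
\]

(c) The contraction equals $\int_0^nb_n(t)\ek_t^{\otimes(k-q)}dt$, where $b_n(t)=\int_0^n\psi(s)|t-s|^{-q\beta}ds$. As in Lemma \ref{energy}, the interval $[i,i+1)$ contributes at most $C(1+|i-t|)^{-1-q\beta}$ to $|b_n(t)|$. So $|b_n|\leq C$, and (c) follows from (\ref{gram}). \qed

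We turn to $F_n$. For $0\leq r\leq q$ let
\[
\Phi_r(x,y,z)=e^{-\alpha(|x|+|y|)}\,|z(z+y-x)|^{-r\beta}\,|(z+y)(z-x)|^{-(q-r)\beta},
\]
and define $\tau>0$ by
\begin{equation}\label{tau}
\tau^2=\frac{H^2(2H-1)^2}4\sum_{r=0}^q\binom qr^2\int_{\R^3}\Phi_r\quad\text{if }H<\tfrac34,\qquad
\tau^2=\frac9{32\alpha^2}\binom{2q}q\quad\text{if }H=\tfrac34 .
\end{equation}
For $q=1$ the behavior of $F_n$ is known from \cite{HN}, \cite{HNZ}. The threshold $\frac34$ also appears for the highest chaos in the quadratic variation of a Hermite process \cite{CTV}.

\begin{prop}\label{Fclt}
Let $H\leq\frac34$. Then $\tau<\infty$ and $\rho_n^{-2}\E F_n^2\to\tau^2$. The symmetrization $\tilde y_{n,q}$ of $y_{n,q}$ satisfies $\|\tilde y_{n,q}\|_{(r)}=o(\rho_n)$ for $1\leq r\leq2q-1$.
\end{prop}
\proof There are $(q!)^2\binom qr^2$ permutations of $2q$ variables that keep exactly $r$ of the first $q$ variables among the first $q$. The inner product of $y_{n,q}$ with its image under any of them is
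\[
A_{n,r}=\int_{\R^3}(n-\ell)_+\,\Phi_r(x,y,z)\,dx\,dy\,dz,
\]
where $\ell$ is the diameter of $\{0,x,z,z+y\}$. To see this, write the four time variables as $s$, $s+x$, $s+z$, $s+z+y$ and integrate in $s$. By (\ref{F}),
\[
\E F_n^2=\frac{H^2(2H-1)^2}4\sum_{r=0}^q\binom qr^2A_{n,r},\qquad A_{n,r}\leq\|y_{n,q}\|^2 .
\]
If $H<\frac34$, then $A_{n,r}/n$ is bounded by Lemma \ref{ker}, and it increases to $\int\Phi_r$. Let $H=\frac34$, so that $2q\beta=1$. Then (\ref{ynorm}) gives $\limsup A_{n,r}/(n\log n)\leq8/\alpha^2$. In the other direction, $\Phi_r\geq e^{-\alpha(|x|+|y|)}/\ell$ and $\ell\leq|x|+|y|+|z|$. For fixed $b>0$ we have $\int_\R(n-b-|z|)_+(b+|z|)^{-1}dz\sim2n\log n$. Fatou's lemma in $(x,y)$ gives $\liminf A_{n,r}/(n\log n)\geq8/\alpha^2$. This proves the variance asymptotics.

The kernel $\tilde y_{n,q}$ is an average of permuted copies of $y_{n,q}$. Let $\nu(ds,dt)=e^{-\alpha|t-s|}ds\,dt$ on $[0,n]^2$. The inner product of one such copy with $u\otimes v$ has the form $\int\phi\chi\,d\nu$, where
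\[
\phi(s,t)=\langle\ek_s^{\otimes r_1}\otimes\ek_t^{\otimes r_2},u'\rangle,\qquad
\chi(s,t)=\langle\ek_s^{\otimes(q-r_1)}\otimes\ek_t^{\otimes(q-r_2)},v'\rangle .
\]
Here $0\leq r_1,r_2\leq q$, $r_1+r_2=r$, and $u',v'$ are the unit vectors $u,v$ with permuted variables. By duality, as in Proposition \ref{per}, and by Schur's test,
\begin{align*}
\|\phi\|_{L^2(\nu)}^2&\leq\sup_{s,t\in[0,n]}\int|s-s'|^{-r_1\beta}|t-t'|^{-r_2\beta}\nu(ds',dt')\\
&\leq C\sup_{s,t\in[0,n]}\sum_{i,j=0}^{n-1}e^{-\alpha|i-j|}(1+|i-s|)^{-r_1\beta}(1+|j-t|)^{-r_2\beta}\leq Cs_n(r\beta).
\end{align*}
The second step uses $r_1\beta<1$ and $r_2\beta<1$, and the third uses $x^{r_1}y^{r_2}\leq x^r+y^r$. Treating $\chi$ in the same way, we obtain
\[
\|\tilde y_{n,q}\|_{(r)}^2\leq Cs_n(r\beta)\,s_n((2q-r)\beta).
\]
If both arguments are smaller than one, this is at most $Cn^{4H-2}$. Otherwise it is at most $Cn^{1-\beta}\log n$. Both bounds are $o(\rho_n^2)$ when $H\leq\frac34$. \qed

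Given $\psi_1,\dots,\psi_j\in\mathcal P_0$, let $\mathbf G_n$ be the vector with components $n^{-1/2}J_n(\psi_i)$, to which we append $F_n/\rho_n$ if $H\leq\frac34$. Let $\mathbf G$ have the components $G(\psi_i)$ and, if $H\leq\frac34$, the last component $\tau N$. From now on $N$ is a standard normal variable, and {\it $G$, $N$ and $B$ are independent}. Recall the vector $\mathbf W_n$ from (\ref{Wn}).

The next proof uses the characteristic function argument of \cite{NO}. The link between contractions and asymptotic independence goes back to \cite{NR}.

\begin{prop}\label{joint}
Let $\xi_n,\xi_n'$ be components of $\mathbf G_n$, with $\xi_n$ in the chaos of order $k$, and let $\zeta_n$ be a component of $\mathbf W_n$. Then
\begin{equation}\label{DD}
\langle D\xi_n,D\xi_n'\rangle=k\,\E[\xi_n\xi_n']+o(1),\qquad\langle D\xi_n,D\zeta_n\rangle=o(1).
\end{equation}
Moreover, $(\mathbf G_n,\mathbf W_n)$ converges in law to $(\mathbf G,\mathbf W_1)$.
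\end{prop}
\proof The kernels of all these variables have bounded norms. By (\ref{Dprod}), we must show that their contractions of order $r\geq1$ tend to zero, except for the full contraction of two components of $\mathbf G_n$ of equal order.

Suppose that one factor is $F_n/\rho_n$. Then $2q\beta\geq1$, so all components of $\mathbf W_n$ have order less than $2q$. Thus $r<2q$, and we use (\ref{op}) and Proposition \ref{Fclt}. Otherwise one factor is $n^{-1/2}J_n(\psi_i)$. For $r<q$ we use (\ref{op}) and Proposition \ref{per}(b). For $r=q$ the other factor is $\zeta_n$, and Proposition \ref{per}(c) bounds the norm of the contraction by $Cn^{(q\beta-1)/2}$. This proves (\ref{DD}).

The covariance matrix of $\mathbf G_n$ tends to that of $\mathbf G$, by Propositions \ref{per} and \ref{Fclt}, polarization and the orthogonality of chaoses. Let $\Xi_n=\sum_it_i\xi_n^i$ be a linear combination of the components of $\mathbf G_n$, whose orders we denote by $k_i$, and let $\varsigma^2$ be its limiting variance. Let $V_n$ be a linear combination of the components of $\mathbf W_n$. The process $u_n=\sum_it_iD\xi_n^i/k_i$ satisfies $\delta(u_n)=\Xi_n$. By (\ref{DD}), $\langle u_n,D\Xi_n\rangle=\varsigma^2+o(1)$ and $\langle u_n,DV_n\rangle=o(1)$. Put $\phi_n(t)=\E e^{it\Xi_n+iV_n}$. By duality,
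\[
\phi_n'(t)=-\E\big[\langle u_n,tD\Xi_n+DV_n\rangle\,e^{it\Xi_n+iV_n}\big]=-t\varsigma^2\phi_n(t)+o(1)
\]
uniformly in $t\in[0,1]$. Hence $\phi_n(1)=e^{-\varsigma^2/2}\,\E e^{iV_n}+o(1)$, and the law of $V_n$ does not depend on $n$. \qed

The following lemma will show that the non-Gaussian part of the limit is not degenerate.

\begin{lemma}\label{dens}
If $\mathcal K$ has one or two elements, then $\mathbf W_1$ has a density and its Malliavin matrix is almost surely invertible.
\end{lemma}
\proof By the criterion of \cite{NNP} recalled in the Appendix, it suffices to show that no nonzero polynomial $R$ satisfies $R(\mathbf W_1)=0$. Let $\mathcal K=\{k,k'\}$ with $k\neq k'$, and suppose that $R$ exists. Give the monomial $x^iy^j$ the weight $ik+jk'$. Let $M$ be the largest weight in $R$, and let $R_M\neq0$ be the sum of the terms of weight $M$. By (\ref{prod}), the projection of $R(\mathbf W_1)$ on the $M$th chaos is obtained by replacing the products in $R_M$ by tensor products of kernels. This projection vanishes. Pairing its kernel with $u^{\otimes M}$ gives
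\[
R_M\Big(\int_0^1\langle\ek_t,u\rangle^kdt,\ \int_0^1\langle\ek_t,u\rangle^{k'}dt\Big)=0,\qquad u\in L^2(\R_+).
\]
For $a>0$ and $b>1$, a suitable multiple $u$ of $x^{b-(1-\beta)/2}1_{[0,1]}(x)$ satisfies $\langle\ek_t,u\rangle=at^b$ on $[0,1]$. So $R_M$ vanishes at all points $\big(a^k/(kb+1),\,a^{k'}/(k'b+1)\big)$. The Jacobian of this map of $(a,b)$ is a nonzero multiple of $(kb+1)^{-1}-(k'b+1)^{-1}$. Its range is therefore open and $R_M=0$, a contradiction. If $\mathcal K$ has one element, the same argument applies with $b$ fixed. \qed

We now expand the estimator to second order. For $c=(b^T,b_0)^T\in\R^p\times\R$ define
\[
\lambda_c=\gamma\,(b_0+b^T\Lambda),\qquad\psi_c=b^T\varphi-\lambda_c\,g,\qquad\text{so that}\qquad\bar\psi_c=b^Tm-\lambda_c\bar g .
\]
There are two cases, each with its own critical index $H_*$:
\begin{itemize}
\item[(A)] $q\leq2$ or $\bar g=0$. We put $H_*=\frac34$ and
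$\displaystyle\omega=\frac{|m|^2+\gamma\bar g^2}\alpha+1_{\{q=2\}}\frac{\gamma\bar gK}{d_H}$.
\item[(B)] $q\geq3$ and $\bar g\neq0$. We put $H_*=\frac{q+4}{2q+4}$, which lies in $(\frac12,\frac34)$.
\end{itemize}
The condition $\bar g\neq0$ can occur. If $p=1$, $\varphi_1=\sqrt2\,1_{[0,1/2)}$ on $[0,1)$ and $\mu_1\neq0$, then $\bar g=\int_{1/2}^1\tilde h\,dt\neq0$.

\begin{prop}\label{exp}
There are random variables $T_n=o(n^H)$ such that, for every $c\in\R^{p+1}$,
\begin{equation}\label{master}
n\,c^T\Delta_n=J_n(\psi_c)+\lambda_cT_n+\alpha^{-1}\bar\psi_c\,a_nZ_n+O(n^{H-\frac12}).
\end{equation}
They satisfy
\[
T_n=\begin{cases}-F_n+\omega\,n^{-1}Z_n^2+o(\rho_n)&\text{in case (A)},\\[2pt]
-F_n+\gamma\bar gK\,n^{-1}Z_nW_n^{(2)}+o(n^{H-\beta})&\text{in case (B)}.\end{cases}
\]
\end{prop}
\proof By (\ref{err}),
\[
n\,c^T\Delta_n=J_n(b^T\varphi)+n\,b^T(\Lambda_n-\Lambda)a_n+\lambda_c\,n\eta a_n,\qquad n\eta a_n=-U_n-n(\eta_n-\eta)a_n .
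\]
By (\ref{eL}) and Theorem \ref{cons},
\[
n\,b^T(\Lambda_n-\Lambda)a_n=\alpha^{-1}(\bar\psi_c+\lambda_c\bar g)a_nZ_n+O(n^{H-\frac12}).
\]
Together with (\ref{eU}), this gives (\ref{master}) with
\[
T_n=-F_n+\frac{|m|^2Z_n^2}{\alpha n}-a_nR_n,\qquad R_n=n(\eta_n-\eta)-\frac{\bar g}\alpha Z_n .
\]
By (\ref{eeta}), $R_n=\alpha^{-1}\bar gZ_n+S_n+o(n^H)$. In particular $R_n=o(n)$, and so $T_n=o(n^H)$.

If $\bar g=0$, then $a_nR_n=o(\rho_n)$ by (\ref{an}), which gives the formula of case (A). If $q\leq2$, Proposition \ref{quad}(b) gives
\[
R_n=\big(\bar g/\alpha+1_{\{q=2\}}K/d_H\big)Z_n+o(n^H).
\]
Multiplying by (\ref{an}) and using $n^{2H-1}\leq C\rho_n$, we again obtain the formula of case (A). In case (B) we have $\beta<1-H$. Hence $R_n=KW_n^{(2)}+o(n^{1-\beta})$ and $Z_n^2/n=o(n^{H-\beta})$, and (\ref{an}) completes the proof. \qed

Formula (\ref{master}) suggests the subspaces
\[
E_1=\{c\in\R^{p+1}:\bar\psi_c=0\},\qquad E_0=\{c\in E_1:\lambda_c=0\}.
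\]
The map $c\mapsto(b,\lambda_c)$ is a linear bijection, and $m=0$ implies $\bar g=0$. So $E_1$ is a hyperplane if $m\neq0$ and the whole space if $m=0$. In both cases $E_0$ has codimension one in $E_1$. Choose a basis $c_1,\dots,c_l$ of $E_0$, a vector $c_*\in E_1$ with $\lambda_{c_*}=1$ and, if $m\neq0$, a vector $c_\circ$ with $\bar\psi_{c_\circ}=1$. Together they form a basis of $\R^{p+1}$. We can now state the main result.

\begin{theorem}\label{main}
Let $q\geq1$, $H\in(\frac12,1)$, $\alpha>0$ and $\mu\in\R^p$. With the constants (\ref{const}), (\ref{K}) and (\ref{tau}), define the rate $v_n$ and the random variable $\Theta$ by the following table.
\[
\renewcommand{\arraystretch}{1.45}
\begin{array}{c|l|l|l}
&\text{regime}&v_n&\Theta\\\hline
1&H<H_*&\sqrt n&G(\psi_{c_*})-\tau N\\
2&\text{(A)},\ H=H_*&\sqrt{n/\log n}&-\tau N\\
3&\text{(A)},\ H>H_*&n^{2-2H}&\omega Z_1^2-\alpha^{-1}d_H^2\,W_1^{(2q)}\\
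4&\text{(B)},\ H=H_*&\sqrt n&G(\psi_{c_*})-\tau N+\gamma\bar gK\,Z_1W_1^{(2)}\\
5&\text{(B)},\ H>H_*&n^{(1-H)(1+2/q)}&\gamma\bar gK\,Z_1W_1^{(2)}
\end{array}
\]
With $\Delta_n=\hat\vartheta_n-\vartheta$, consider the vectors
\begin{align*}
\mathcal E_n&=\big(\sqrt n\,c_1^T\Delta_n,\ \dots,\ \sqrt n\,c_l^T\Delta_n,\ v_n\,c_*^T\Delta_n,\ n^{1-H}c_\circ^T\Delta_n\big),\\
\mathcal E&=\big(G(\psi_{c_1}),\ \dots,\ G(\psi_{c_l}),\ \Theta,\ Z_1\big),
\end{align*}
where the last coordinate is omitted if $m=0$. Then $\mathcal E$ has a density on $\R^{p+1}$. As $n\to\infty$, the law of $\mathcal E_n$ converges to that of $\mathcal E$ in total variation, and all joint moments converge.
\end{theorem}
\proof {\it Step 1: convergence in law and of moments.} On $E_0$ we have $\psi_c=b^T\varphi$, and $b$ determines $c$. So $\psi_{c_1},\dots,\psi_{c_l}$ are linearly independent. Build $\mathbf G_n$ from these functions, adding $\psi_{c_*}$ if it is not in their span. Then $\mathbf G$ has an invertible covariance matrix. Take $\mathcal K=\{q\}$ in regimes 1 and 2, $\mathcal K=\{q,2q\}$ in regime 3, and $\mathcal K=\{2,q\}$ in regimes 4 and 5. The table defines a polynomial map $\Psi$ with $\mathcal E=\Psi(\mathbf G,\mathbf W_1)$. We claim that
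\begin{equation}\label{approx}
\mathcal E_n=\Psi_n+o(1),\qquad\text{where }\Psi_n=\Psi(\mathbf G_n,\mathbf W_n).
\end{equation}
Indeed, the remainder in (\ref{master}) is $o(\sqrt n)$. Therefore
\[
n\,c_i^T\Delta_n=J_n(\psi_{c_i})+o(\sqrt n),\qquad n\,c_*^T\Delta_n=J_n(\psi_{c_*})+T_n+o(\sqrt n),
\]
and, by Proposition \ref{lin}, $n\,c_\circ^T\Delta_n=Z_n+o(n^H)$ and $J_n(\psi_{c_*})=O(\sqrt n)$. It remains to identify the leading terms for $c_*$.

In case (A), $n/v_n=\rho_n$. For $H\leq\frac34$ the term $Z_n^2/n$ is $o(\rho_n)$. For $H\geq\frac34$ the term $J_n(\psi_{c_*})$ is $o(\rho_n)$. For $H>\frac34$ we replace $F_n$ by means of Proposition \ref{quad}(a). This gives regimes 1, 2 and 3.

In case (B), the product $Z_nW_n^{(2)}/n$ has order $n^{H-\beta}$, and $H-\beta-\frac12$ has the sign of $H-H_*$. For $H\leq H_*$ we have $\rho_n=\sqrt n$, which gives regimes 1 and 4. For $H>H_*$ we have $H-\beta>\max(\frac12,2H-1)$. Then $\rho_n=o(n^{H-\beta})$ and $n/v_n=n^{H-\beta}$, which gives regime 5.

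This proves (\ref{approx}). By Proposition \ref{joint}, $\mathcal E_n\to\mathcal E$ in law. Since $\mathcal E_n=O(1)$, all moments converge as well.

{\it Step 2: existence of a density.} By Lemma \ref{dens} and independence, $(\mathbf G,\mathbf W_1)$ has a density. The components of $\mathcal E$ other than $\Theta$ are nonzero multiples of distinct coordinates of this vector. The component $\Theta$ has an almost everywhere nonzero derivative with respect to one further coordinate. This coordinate is $\tau N$ in regimes 1, 2 and 4, $W_1^{(2q)}$ in regime 3, and $W_1^{(2)}$ in regime 5. Hence the Jacobian matrix $\nabla\Psi$ has rank $p+1$ almost everywhere, and $\mathcal E$ has a density.

{\it Step 3: convergence in total variation.} Let $\M(\cdot)$ denote the Malliavin matrix, and let $\ell_n$ be the smallest eigenvalue of $\M(\mathbf G_n,\mathbf W_n)$. By (\ref{DD}), this matrix is block diagonal up to $o(1)$. Its first block tends to a constant positive definite matrix. Its second block has a fixed law and is almost surely invertible, by Lemma \ref{dens}. Thus $\lim_{\varepsilon\to0}\limsup_n\Prob(\ell_n\leq\varepsilon)=0$. The chain rule gives
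\[
\det\M(\Psi_n)\geq\ell_n^{\,p+1}\det\big(\nabla\Psi\,\nabla\Psi^T\big)(\mathbf G_n,\mathbf W_n).
\]
By Step 2, the last factor converges in law to an almost surely positive variable. Consequently,
\begin{equation}\label{nd}
\lim_{\varepsilon\to0}\limsup_n\Prob\big(\det\M(\Psi_n)\leq\varepsilon\big)=0 .
\end{equation}

By (\ref{err}), the components of $\eta_n\mathcal E_n$ lie in the sum of the chaoses of order at most $3q$. So $\eta_n\mathcal E_n-\eta\Psi_n$ and $\eta_n-\eta$ lie in a fixed finite sum of chaoses. They tend to zero in $L^2(\Omega)$, hence in every $\mathbb D^{2,k}$. Take a smooth compactly supported function $\chi$ with $\chi(x)=1/x$ near $\eta$, and put $V_n=\chi(\eta_n)\eta_n\mathcal E_n$. Then $\Prob(V_n\neq\mathcal E_n)\to0$, and
\[
V_n-\Psi_n=\chi(\eta_n)(\eta_n\mathcal E_n-\eta\Psi_n)+(\eta\chi(\eta_n)-1)\Psi_n
\]
tends to zero in every $\mathbb D^{2,k}$. So $V_n$ is bounded in these spaces, converges in law to $\mathcal E$, and satisfies (\ref{nd}) in place of $\Psi_n$. By Lemma \ref{tv} in the Appendix, $V_n\to\mathcal E$ in total variation. The same then holds for $\mathcal E_n$. \qed

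Every nonzero vector is a multiple of an element of a basis of the above kind. We thus obtain the exact rate in every direction.

\begin{corollary}\label{dir}
Let $c\in\R^{p+1}\setminus\{0\}$. The following limits hold in total variation and with all moments, and each of them has a density.
\begin{itemize}
\item[(i)] If $c\notin E_1$, then $n^{1-H}c^T\Delta_n\to\bar\psi_cZ_1$.
\item[(ii)] If $c\in E_1\setminus E_0$, then $v_n\,c^T\Delta_n\to\lambda_c\Theta$, where $c_*=c/\lambda_c$.
\item[(iii)] If $c\in E_0$, then $\sqrt n\,c^T\Delta_n\to\mathcal N(0,\sigma^2(\psi_c))$.
\end{itemize}
\end{corollary}

For $q=2$, the convergence in law in (i) is the content of \cite[Theorem 2]{ST} (see Remark \ref{sign}). In the directions (ii) and (iii) that theorem gives the limit zero. We spell out the result for the individual parameters under the condition $\bar g=0$. This condition holds for every subfamily of the trigonometric basis, because such a family either contains the constant function or has $m=0$.

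\begin{corollary}\label{trig}
Assume that $\bar g=0$. Then, in total variation and with all moments,
\begin{align*}
\sqrt n\,(\hat\alpha_n-\alpha)&\to\mathcal N\big(0,\gamma^2(\sigma^2(g)+\tau^2)\big)&&\text{if }H<\tfrac34,\\
\sqrt{n/\log n}\,(\hat\alpha_n-\alpha)&\to\mathcal N\Big(0,\frac{9\gamma^2}{32\alpha^2}\binom{2q}q\Big)&&\text{if }H=\tfrac34,\\
n^{2-2H}(\hat\alpha_n-\alpha)&\to\frac\gamma\alpha\big(|m|^2Z_1^2-d_H^2W_1^{(2q)}\big)&&\text{if }H>\tfrac34 .
\end{align*}
The estimator of $\mu_i$ has the exact rate $n^{1-H}$ if $\bar\varphi_i\neq0$. If $\bar\varphi_i=0$, it has the same exact rate as $\hat\alpha_n$ when $\Lambda_i\neq0$, and the exact rate $\sqrt n$ when $\Lambda_i=0$.
\end{corollary}
\proof We are in case (A), with $\omega=|m|^2/\alpha$. For the last coordinate vector $c$ we have $\lambda_c=\gamma$ and $\psi_c=-\gamma g$. For the $i$th coordinate vector we have $\lambda_c=\gamma\Lambda_i$ and $\bar\psi_c=\bar\varphi_i$. Now apply Corollary \ref{dir}. \qed

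A correction of the form $Z_1^2$ appears in \cite{NT} for the moment estimator in the model with constant mean and $q=1$. Corollary \ref{dir} also settles the question of \cite{ST} when $\bar g\neq0$. In general, for a function $\varphi_i$ with zero integral, the rate for $\mu_i$ is faster than $n^{1-H}$ if and only if $\Lambda_i\bar g=0$.

\section{A different estimator}

The LSE contains a Skorohod integral with random integrand, which is hard to compute. For this reason \cite[Section 6]{ST} also proposes
\[
\bar\alpha_n=-\frac{\int_0^n\phi(t)\,dX_t}{\int_0^n\phi(t)X_t\,dt},
\]
where $\phi\in\mathcal P$ is orthogonal to $\varphi_1,\dots,\varphi_p$ but not to $\tilde h$. The limit of $n^{1-H}(\bar\alpha_n-\alpha)$ found there is proportional to $\bar\phi$, so it vanishes for the trigonometric choices of $\phi$ suggested in that paper. In this situation there is no phase transition.

\begin{prop}
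Let $\phi$ be as above, with $\bar\phi=0$. For all $q\geq1$ and $H\in(\frac12,1)$, the sequence $\sqrt n(\bar\alpha_n-\alpha)$ converges in law to a centered normal variable with variance $\sigma^2(\phi)\big/\big(\int_0^1\phi\tilde h\,dt\big)^2$.
\end{prop}
\proof Since $\int_0^n\phi L\,dt=0$, we have $\bar\alpha_n-\alpha=-J_n(\phi)/\int_0^n\phi X\,dt$. By (\ref{sol}) and Proposition \ref{lin}, $n^{-1}\int_0^n\phi X\,dt\to\int_0^1\phi\tilde h\,dt$ in probability. Proposition \ref{joint} and Slutsky's lemma give the result. \qed

\section{Appendix: Tools from Malliavin calculus}

We use the notation of \cite{N} and \cite{NP}, where the standard facts below can be found.

\subsection{Multiple integrals}

For $f\in L^2(\R_+^k)$ with symmetrization $\tilde f$, one has $I_k(f)=I_k(\tilde f)$ and $\E I_k(f)^2=k!\|\tilde f\|^2\leq k!\|f\|^2$. Integrals of different orders are orthogonal. For symmetric kernels $f,f'$ of orders $k,k'$, the contraction $f\otimes_rf'$ is obtained by integrating their product over $r$ shared variables, and
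\begin{equation}\label{prod}
I_k(f)I_{k'}(f')=\sum_{r=0}^{k\wedge k'}r!\binom kr\binom{k'}rI_{k+k'-2r}(f\otimes_rf').
\end{equation}
If $F\neq0$ lies in the sum of the chaoses of order at most $k$, the Carbery-Wright inequality states that
\begin{equation}\label{CW}
\Prob(|F|\leq\varepsilon)\leq C_k\big(\varepsilon/\|F\|_{L^2(\Omega)}\big)^{1/k},\qquad\varepsilon>0 .
\end{equation}
It is proved in \cite{CW} for polynomials in finitely many Gaussian variables, with a constant independent of their number, and it extends to $F$ by $L^2$ approximation.

\subsection{Malliavin derivative and total variation}

We write $D$ for the Malliavin derivative, $\delta$ for its adjoint and $\mathbb D^{j,k}$ for the Sobolev spaces. On a finite sum of chaoses all the norms of $L^k(\Omega)$ and $\mathbb D^{j,k}$, $1<k<\infty$, are equivalent. We have $\delta DI_k(f)=kI_k(f)$ and, for symmetric kernels,
\begin{equation}\label{Dprod}
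\langle DI_k(f),DI_{k'}(f')\rangle=\sum_{r=1}^{k\wedge k'}r\,r!\binom kr\binom{k'}rI_{k+k'-2r}(f\otimes_rf').
\end{equation}
The Malliavin matrix of a vector $V$ is $\M(V)=(\langle DV^i,DV^j\rangle)_{i,j}$. Suppose that the components of $V$ lie in a finite sum of chaoses. By \cite[Theorem 3.1 and its proof]{NNP}, either $R(V)=0$ almost surely for some nonzero polynomial $R$, or $\M(V)$ is almost surely invertible and $V$ has a density.

The last lemma is a version of the smoothing argument used in \cite[Section 4]{NNP}. We include the proof because our vectors do not lie in a finite sum of chaoses.

\begin{lemma}\label{tv}
Let $V_n$ be random vectors that are bounded in $\mathbb D^{2,k}$ for every $k$ and converge in law to a vector $V$ with a density. If $\lim_{\varepsilon\to0}\limsup_n\Prob(\det\M(V_n)\leq\varepsilon)=0$, then $V_n\to V$ in total variation.
\end{lemma}
\proof Let $\mathsf d_n$ be the determinant and $\mathsf A_n$ the adjugate of $\M(V_n)$. Let $f\in C_b^1$ with $|f|\leq1$. By the chain rule and duality,
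\[
\E\Big[\partial_if(V_n)\frac{\mathsf d_n}{\mathsf d_n+\varepsilon}\Big]=\E\Big[f(V_n)\,\delta\Big(\sum_j\frac{\mathsf A_n^{ij}\,DV_n^j}{\mathsf d_n+\varepsilon}\Big)\Big].
\]
For fixed $\varepsilon>0$ the argument of $\delta$ is bounded in $\mathbb D^{1,2}(L^2(\R_+))$. So the right side is bounded uniformly in $n$ and $f$. Applying this to the translates of $f$ and integrating along a segment, we get
\[
|\E f(V_n+y)-\E f(V_n)|\leq2\,\E\frac\varepsilon{\mathsf d_n+\varepsilon}+C_\varepsilon|y| .
\]
Let $\xi$ be an independent standard Gaussian vector. The last bound and the hypothesis on $\mathsf d_n$ give $\lim_{s\to0}\limsup_nd_{TV}(V_n,V_n+s\xi)=0$. For fixed $s>0$ the density of $V_n+s\xi$ converges pointwise to that of $V+s\xi$, hence in $L^1$ by Scheff\'e's lemma. Finally, $d_{TV}(V+s\xi,V)\to0$ as $s\to0$, because $V$ has a density. \qed

\end{document}
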